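# A PROJECTION-TYPE ALTERNATING METHOD FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS WITH NEARLY OPTIMAL COMPLEXITY ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

*Abstract* We consider variational inequalities with a monotone $L$-Lipschitz mapping $f$, linear constraints with matrix $A$, and closed convex sets $X$ and $Y$ for the variables and the multipliers. Assuming that a primal-dual solution exists, we give a globally convergent method that uses only values of $f$, products with $A$ and $A^\top$, and projections onto $X$ and $Y$. It reaches relative residual $\varepsilon$ in $O(1+(L+\|A\|)/\varepsilon)$ steps. If $X$ and $Y$ are polyhedra, it also needs only $O(\kappa(L/\varepsilon+\ell^2))$ steps, where $\ell=\log(2+(L+\|A\|)/\varepsilon)$. The condition number $\kappa$ depends only on $A$ and on the normals defining $X$ and $Y$, and need not be known. For linear programming the bound is $O(\kappa\ell^2)$. For deterministic methods in large dimension, the term $\kappa L/\varepsilon$ is necessary in the worst case, and the term $\kappa\ell^2$ is necessary up to one factor $\ell$.

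**Keywords**: Optimization, variational inequality problems, projection method, linear programming, condition number, global convergence

## 1. Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty closed convex sets, let $A\in R^{m\times n}$ be nonzero, let $b\in R^m$, and let $f:R^n\to R^n$ be monotone and $L$-Lipschitz. We study the problem VI$(F,\Omega)$ of finding $u^*\in\Omega$ with

$$(u-u^*)^\top F(u^*)\ge 0\quad\forall u\in\Omega,\tag{1.1}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\Omega=X\times Y.$$

The choices $Y=R^m$ and $Y=R^m_+$ express the constraints $Ax=b$ and $Ax\ge b$. In linear programming, traffic assignment and spatial price equilibrium, $X$ is usually an orthant or a box. Projection onto $X$ is then easy, while projection onto the feasible set is not.

Sun [1] introduced the variable $z=Ax-b$ and proposed a projection-type alternating direction method. The main theorem of [1] states that the whole sequence converges whenever (1.1) is solvable. It gives no rate.

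Rates are now known for other methods. Let $D$ be the distance from the initial point to the solution set. Anchored extragradient methods [2,3,4,5] reduce the residual to $\varepsilon D$ in

$$O\big(1+(L+\|A\|)/\varepsilon\big)\tag{1.2}$$

steps, which is optimal for general monotone Lipschitz mappings. A moving-anchor variant also has convergent iterates and an asymptotic $o(1/k)$ rate [6].

On polyhedra, error bounds often give linear convergence [7,8], but their constants depend on $f$ and $b$. Consider minimizing $\theta x_2$ subject to $x_1+x_2=1$ and $x\ge0$, with $\theta>0$. The point $x=(0,1)$, $y=0$ has residual $\theta$ and is at distance $\sqrt2$ from the solution. So the error bound constant is unbounded even for this fixed $A$. Similarly, Hinder's bound [9] for totally unimodular linear programs grows polynomially with the entries of $b$ and of the cost vector.

Bounds governed by the conditioning of $A$ are known for pure equality constraints and for consensus constraints [11,12]. With inequalities, the closest result we know is that of Cole, Hertrich, Tao and Végh [10] for linear programs with bounded variables. Their first-order method takes $O(n^{1.5}m^2\|A\|_1^2\bar\kappa^3)$ steps times the cube of a logarithm, where $\bar\kappa$ is the circuit imbalance of $[A\ \ {-I}]$.

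We give a new method that retains the conclusion of [1] and the bound (1.2) under the hypotheses of [1]. When $X$ and $Y$ are polyhedra, it also satisfies the bound

$$O\Big(\kappa\Big[\frac{L}{\gamma+\varepsilon}\log\Big(2+\frac\gamma\varepsilon\Big)+\log^2\Big(2+\frac{L+\|A\|}{\varepsilon}\Big)\Big]\Big).\tag{1.3}$$

Here $\gamma\ge0$ is a known modulus of strong monotonicity of $f$, possibly zero. The number $\kappa$ is independent of $f$, of $b$, and of the right-hand sides defining $X$ and $Y$. No uniqueness, nondegeneracy or Slater condition is needed. There are two main consequences.

- For monotone Lipschitz problems on polyhedra, the feasibility tolerance and the size of the multiplier enter the complexity only through a squared logarithm (Corollary 3.1).
- For linear programs over boxes, the bound is $O(m\|A\|\bar\kappa)$ times a squared logarithm (Corollary 3.2). The dependence on $\bar\kappa$ thus drops from cubic to linear.

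The method alternates between an optimality step and a feasibility step, as inexact restoration methods do [13]. The feasibility step is a proximal method of multipliers [14] in which the primal anchor stays fixed while the proximal weight and the penalty are repeatedly halved. The two nested scalings are reminiscent of double scaling for network flows [15]. The main new ingredient is the telescoping inequality (2.10), which shows that infeasibility does not accumulate as the penalty decreases.

Section 2 presents the method and proves its convergence and complexity. Section 3 contains applications and lower bounds, and Section 4 concludes.

## 2. Algorithm and Convergence

Norms are Euclidean or spectral, $\log$ has base 2, and constants in $O(\cdot)$ are absolute. Put $a=\|A\|$. Throughout we assume that (1.1) has a solution and that

$$\|f(x)-f(x')\|\le L\|x-x'\|,\qquad\langle f(x)-f(x'),x-x'\rangle\ge\gamma\|x-x'\|^2,$$

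where $0\le\gamma\le L$. The method uses $L$, $\gamma$ and $a$. The choice $\gamma=0$ gives the hypotheses of [1].

Let $N_\Omega$ be the normal cone of $\Omega$, and set

$$T=F+N_\Omega,\qquad \operatorname{res}(u)=\operatorname{dist}(0,T(u)).$$

The solutions of (1.1) are the zeros of $T$. Since the projection $P_\Omega$ is nonexpansive, $\|u-P_\Omega[u-\beta F(u)]\|\le\beta\operatorname{res}(u)$ for all $\beta>0$. Thus $\operatorname{res}$ also controls the usual projection residual.

A *shift of $T$ with moduli $\sigma,\nu\ge0$* is an operator $u\mapsto T(u)+(\sigma x,\nu y)+c$, where $c$ is constant. Every shift is maximal monotone. If $\sigma,\nu>0$, it takes each value at exactly one point, by Minty's theorem.

Write $v'\sqsubseteq v$ if each $v'_i$ is either zero or of the same strict sign as $v_i$.

**Definition 2.1.** Suppose that $X=\{x:Cx\le d_X\}$ and $Y=\{y:E^\top y\le d_Y\}$. Let $\chi$ be the least number such that for every $(x,\pi)$ there is $(\xi,\varpi)$ with

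$$A\xi+E\varpi=0,\quad C\xi\sqsubseteq Cx,\quad\varpi\sqsubseteq\pi,\quad\|x-\xi\|\le\chi\|Ax+E\pi\|.\tag{2.1}$$

Put $\kappa=a\chi$. If $X$ or $Y$ is not a polyhedron, put $\chi=\kappa=\infty$.

The sign conditions in (2.1) describe one of finitely many polyhedral cones, and this cone contains $(x,\pi)$. Hoffman's bound [16] says that the distance to the solution set of a consistent linear system is at most a constant times the violation. Hence $\chi<\infty$ for polyhedra. Taking $\pi=0$ shows that $\kappa\ge1$. If $X=R^n$ and $Y=R^m$, then $\kappa$ is the ratio of the largest to the smallest positive singular value of $A$. Lemma 3.1 bounds $\kappa$ for boxes.

**The basic routine.** We use the composite fast extragradient method [3,4] in a weighted norm. For weights $\mu,\eta>0$, put

$$|(x,y)|=\|(x,\eta y/\mu)\|,\qquad|(r,s)|_*=\|(r/\mu,s/\eta)\|.$$

Let $\mathcal A$ be a shift of $T$. Rescale its arguments and values as in these two norms. The resulting operator is monotone and has the form $\hat F+\hat B$. The part $\hat F$ comes from $F$ and is $(L/\mu+a/\eta)$-Lipschitz. The resolvent of the remainder $\hat B$ costs one projection onto $X$ and one onto $Y$.

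Let $\alpha=(1+L/\mu+a/\eta)^{-1}$, let $\zeta_0$ be the rescaled starting point $\tilde u$, and let $g_0=0$. For $i=0,\dots,\lceil16/\alpha\rceil-1$ compute

$$\begin{aligned}
c_i&=\frac{\zeta_0+i\zeta_i}{i+1},\qquad \hat\zeta_i=c_i-\frac{i\alpha}{i+1}g_i,\\
\zeta_{i+1}&=(I+\alpha\hat B)^{-1}\big(c_i-\alpha\hat F(\hat\zeta_i)\big),\\
g_{i+1}&=(c_i-\zeta_{i+1})/\alpha+\hat F(\zeta_{i+1})-\hat F(\hat\zeta_i).
\end{aligned}\tag{2.2}$$

Denote the last pair, in the original scaling, by $(u,g)=\operatorname{EG}(\mathcal A,\tilde u,\mu,\eta)$. One pass through (2.2) is a *projection step*. It needs two values of $F$ and one projection onto each of $X$ and $Y$. All our upper bounds count projection steps.

**The two alternating steps.** Given points $u^0,\bar u$ and numbers $\varepsilon,K>0$, define for $t\ge0$

$$G_t(u)=T(u)+\varepsilon(u-u^0)+(t(x-\bar x),0),\qquad\beta_t=100K(L+t).$$

The number $K$ is a guess for $\chi$. A *state at level $t$* is a triple $(u,r,s)$ with $(r,s)\in G_t(u)$. Its merit is

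$$\Psi_t=\|r\|+\beta_t\|s\|.$$

Each call of EG below is applied to $G_t$ plus a known affine mapping. Subtracting the value of that mapping from $g$ gives a state. Both steps start from a state $(u,r,s)$ at a level $t>0$.

*Optimality step.* Put $\mu=\gamma+t$ and $\eta=\mu/(3\beta_t)$. Return the state given by $\operatorname{EG}(\mathcal A,u,\mu,\eta)$, where

$$\mathcal A(u')=G_t(u')+\Big(0,\ \frac{\eta^2}{\mu}(y'-y)-s\Big).\tag{2.3}$$

*Feasibility step.* Put $\eta=1/(100K)$. Let $J\ge0$ be the least integer with $2^J(L+t)\ge1/(\varepsilon K^2)$. Set $x_{-1}=x$ and $y_{-2}=y_{-1}=y$. For $j=0,\dots,J$, put $\mu_j=2^{J-j}(L+t)$ and

$$\begin{aligned}
\mathcal A_j(u')&=G_t(u')+\Big(\mu_j(x'-x)-r,\ \frac{\eta^2}{\mu_j}(y'-y_{j-1})\Big),\\
\tilde u_j&=\big(x_{j-1},\ y_{j-1}+\tfrac12(y_{j-1}-y_{j-2})\big),
\end{aligned}\tag{2.4}$$

and let $(u_j,r_j,s_j)$ be the state given by $\operatorname{EG}(\mathcal A_j,\tilde u_j,\mu_j,\eta)$. Return $(u_J,r_J,s_J)$.

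Finally, define

$$\ell(\varepsilon)=\log\Big(2+\frac{L+a}{\varepsilon}\Big),\qquad\Gamma(\varepsilon)=\frac{L}{\gamma+\varepsilon}\log\Big(2+\frac\gamma\varepsilon\Big)+\ell(\varepsilon)^2.$$

**Algorithm 2.1**

**Step 0.** Choose $u^0\in\Omega$ and positive tolerances $\varepsilon_1,\varepsilon_2,\dots$. Set $k:=1$.

**Step 1.** Set $\varepsilon=\varepsilon_k$, $\bar u=u^{k-1}$, $M=L+a+\varepsilon$, $P=\lceil\log(36M/\varepsilon)\rceil$ and $K=1/a$.

**Step 2.** If $aK\Gamma(\varepsilon)>M/\varepsilon$, compute $(u,g)=\operatorname{EG}(G_0,\bar u,\varepsilon,\varepsilon)$ and go to Step 6.

**Step 3.** Set $t=M$, $\mu=t$ and $\eta=\mu/(3\beta_t)$. Obtain a state from $\operatorname{EG}(\mathcal A,\bar u,\mu,\eta)$, where $\mathcal A$ is given by (2.3) with $y=\bar y$ and $s=0$.

**Step 4.** Repeat $P$ times: replace $r$ by $r-\frac t2(x-\bar x)$ and then $t$ by $t/2$; apply the optimality step; apply the feasibility step.

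**Step 5.** Apply the feasibility step $P$ more times, and put $g=(r-t(x-\bar x),s)\in G_0(u)$. If

$$\|g\|\le\frac\varepsilon8\|u-\bar u\|\tag{2.5}$$

fails, double $K$ and go to Step 2.

**Step 6.** Set $u^k=u$ and $k:=k+1$, and go to Step 1.

We call one pass through Steps 3–5 a *trial*.

We begin with the basic routine. Part (a) below is known; see [5, Lemma 3.2] for the potential used here. We include the short proof.

**Lemma 2.1.** Let $\mathcal A$ be a shift of $T$ with moduli $\sigma,\nu$.

(a) The pair $(u,g)=\operatorname{EG}(\mathcal A,\tilde u,\mu,\eta)$ satisfies $g\in\mathcal A(u)$ and $|g|_*\le|u-\tilde u|/8$.

(b) If $\gamma+\sigma\ge\mu$ and $\nu\ge\eta^2/\mu$, then $|u-u'|\le|g-g'|_*$ for all $g\in\mathcal A(u)$ and $g'\in\mathcal A(u')$.

**Proof.** (a) By (2.2), $g_i\in(\hat F+\hat B)(\zeta_i)$ for $i\ge1$. Put

$$e=\zeta_{i+1}+\alpha g_{i+1}-c_i,\qquad \omega=\alpha g_{i+1}-\frac{i\alpha}{i+1}g_i.$$

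Then $e=\alpha(\hat F(\zeta_{i+1})-\hat F(\hat\zeta_i))$ and $\zeta_{i+1}-\hat\zeta_i=e-\omega$. Hence $\|e\|\le\|e-\omega\|$, that is, $2\langle e,\omega\rangle\le\|\omega\|^2$.

Let $V_i=i\langle g_i,\zeta_i-\zeta_0\rangle+\alpha i^2\|g_i\|^2/2$. Substituting $\zeta_{i+1}-\zeta_0=(i+1)(e-\alpha g_{i+1})-i(\zeta_{i+1}-\zeta_i)$ gives

$$V_{i+1}-V_i=\frac{(i+1)^2}{2\alpha}\big(2\langle e,\omega\rangle-\|\omega\|^2\big)-i(i+1)\langle g_{i+1}-g_i,\zeta_{i+1}-\zeta_i\rangle\le0.$$

So $V_i\le V_0=0$, and $\|g_i\|\le2\|\zeta_i-\zeta_0\|/(\alpha i)$. Take $i=\lceil16/\alpha\rceil$.

(b) We have $\mu|u-u'|^2\le\langle g-g',u-u'\rangle\le\mu|g-g'|_*|u-u'|$. Q.E.D.

The next lemma is the only place in this section where polyhedrality is used. Lipschitz stability of this kind goes back to Yen [17], and the use of sign-compatible kernel vectors follows proximity arguments such as [18].

**Lemma 2.2.** Suppose that $X$ and $Y$ are polyhedra. Let $\mathcal A$ be a shift of $T$ with moduli $\sigma,\nu>0$. If $(r,s)\in\mathcal A(u)$ and $(r',s')\in\mathcal A(u')$, then

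$$\|x-x'\|\le\frac{\|r-r'\|}{\sigma}+\chi\Big(1+\frac L\sigma\Big)\|s-s'\|.\tag{2.6}$$

**Proof.** Choose $u''$ with $(r,s')\in\mathcal A(u'')$. Strong monotonicity gives $\sigma\|x''-x'\|\le\|r-r'\|$. It therefore suffices to treat the case $r=r'$.

Write the normal vectors at $u$ as $C^\top\lambda$ and $E\pi$, with $\lambda,\pi\ge0$ supported on active constraints. Do the same at $u'$. With $\Delta$ denoting unprimed minus primed quantities,

$$\Delta f+\sigma\Delta x+C^\top\Delta\lambda=A^\top\Delta y,\qquad A\Delta x+E\Delta\pi+\nu\Delta y=\Delta s.$$

The first equation and monotonicity give $\langle A\Delta x+E\Delta\pi,\Delta y\rangle\ge0$. The second then gives $\|A\Delta x+E\Delta\pi\|\le\|\Delta s\|$. Apply (2.1) to $(\Delta x,\Delta\pi)$ to obtain $(\xi,\varpi)$ with $\|\Delta x-\xi\|\le\chi\|\Delta s\|$.

If $\lambda_i>0$, then $(C\Delta x)_i\ge0$, so $(C\xi)_i\ge0$. Likewise $\lambda'_i>0$ implies $(C\xi)_i\le0$. Thus $\langle\Delta\lambda,C\xi\rangle\ge0$.

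If $\varpi_i>0$, then $\pi_i>0$, so $(E^\top\Delta y)_i\ge0$. Likewise $\varpi_i<0$ implies $(E^\top\Delta y)_i\le0$. Thus $\langle E^\top\Delta y,\varpi\rangle\ge0$.

Since $A\xi=-E\varpi$, we get

$$\langle\Delta f+\sigma\Delta x,\xi\rangle=-\langle E^\top\Delta y,\varpi\rangle-\langle\Delta\lambda,C\xi\rangle\le0.$$

Consequently

$$\sigma\|\Delta x\|^2\le\langle\Delta f+\sigma\Delta x,\Delta x-\xi\rangle\le(L+\sigma)\|\Delta x\|\,\chi\|\Delta s\|.$$

Q.E.D.

We now show that the two steps together contract the merit.

**Theorem 2.1.** Suppose that $K\ge\chi$, and let $(u,r,s)$ be a state at level $t>0$.

(a) The state $(u^+,r^+,s^+)$ returned by the optimality step satisfies

$$\|r^+\|\le\tfrac17\|r\|,\qquad\beta_t\|s^+-s\|\le\tfrac37\|r\|.$$

(b) The state $(u^+,r^+,s^+)$ returned by the feasibility step satisfies

$$\|s^+\|\le\tfrac18\|s\|,\qquad\|r^+\|+\beta_t\|s^+\|\le\|r\|+\tfrac14\beta_t\|s\|.$$

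(c) An optimality step followed by a feasibility step multiplies $\Psi_t$ by at most $1/4$.

**Proof.** (a) Put $d=|u^+-u|$. The operator (2.3) has the value $(r,0)$ at $u$. Lemma 2.1 gives $d\le d/8+\|r\|/\mu$, so $d\le8\|r\|/(7\mu)$. It also gives

$$\|r^+\|\le\mu d/8,\qquad\|s^+-s\|\le9\eta d/8.\tag{2.7}$$

The assertion follows from $\beta_t\eta=\mu/3$.

(b) Put $v_j=x_j-x$ and $p_j=\eta(y_{j-1}-y_j)/\mu_j$, with $v_{-1}=0$ and $p_{-1}=0$. Let

$$d_j=\|(v_j-v_{j-1},\,p_j-p_{j-1})\|.$$

By the choice of $\tilde u_j$, we have $d_j=|u_j-\tilde u_j|$ for the weights $\mu_j,\eta$. Lemma 2.1(a) therefore provides vectors $e_j,e'_j$ with

$$r_j=r+\mu_j(e_j-v_j),\qquad s_j=\eta(p_j+e'_j),\qquad\|(e_j,e'_j)\|\le d_j/8.\tag{2.8}$$

Let $H_j(u')=G_t(u')+(\mu_j(x'-x)-r,0)$. This is a shift of $T$ with moduli $\sigma\ge\mu_j\ge L$ and $\nu=\varepsilon$. It has the value $(0,s)$ at $u$ and the value $(\mu_je_j,s_j)$ at $u_j$.

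*The first stage.* Let $\hat u$ be the zero of $H_0$. Lemma 2.2 gives $\|\hat x-x\|\le2K\|s\|$, and strong monotonicity gives $\|\hat y-y\|\le\|s\|/\varepsilon$. Since $\mu_0\ge1/(\varepsilon K^2)$,

$$\vartheta:=\eta\|\hat y-y\|/\mu_0\le K\|s\|/100.$$

At $\hat u$, the operator $\mathcal A_0$ has a value of $|\cdot|_*$-norm $\vartheta$. Lemma 2.1(b) gives $|u_0-\hat u|\le d_0/8+\vartheta$. Also $|\hat u-u|\le2K\|s\|+\vartheta$. As $d_0=|u_0-u|$, we obtain

$$d_0\le\tfrac87\big(2K\|s\|+2\vartheta\big)\le\tfrac73K\|s\|.\tag{2.9}$$

*The telescoping inequality.* Let $j\ge1$, $\Delta v=v_j-v_{j-1}$ and $\Delta p=p_j-p_{j-1}$. Apply the monotonicity of $G_t$ to $u_j$ and $u_{j-1}$. Inserting (2.8) and dividing by $\mu_j=\mu_{j-1}/2$ gives

$$\langle\Delta p+e'_j-e'_{j-1},\,p_j\rangle\le\langle2v_{j-1}-v_j+e_j-2e_{j-1},\,\Delta v\rangle.$$

We use the identities

$$\begin{aligned}
2\langle\Delta p,p_j\rangle&=\|p_j\|^2-\|p_{j-1}\|^2+\|\Delta p\|^2,\\
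2\langle2v_{j-1}-v_j,\Delta v\rangle&=\|v_j\|^2-\|v_{j-1}\|^2-3\|\Delta v\|^2.
\end{aligned}$$

For $\Phi_j=\|p_j\|^2+2\langle e'_j,p_j\rangle-\|v_j\|^2$, they yield

$$\begin{aligned}
\Phi_j-\Phi_{j-1}&\le-3\|\Delta v\|^2-\|\Delta p\|^2+2\langle e_j-2e_{j-1},\Delta v\rangle+2\langle e'_{j-1},\Delta p\rangle\\
&\le-d_j^2+\tfrac14d_j^2+\tfrac12d_{j-1}d_j.
\end{aligned}$$

Hence

$$\Phi_j+\tfrac12d_j^2\le\Phi_{j-1}+\tfrac14d_{j-1}^2.\tag{2.10}$$

Since $\Phi_0\le\frac54d_0^2$, it follows that $\Phi_j+\frac12d_j^2\le\frac74d_0^2$ for every $j\ge0$. Moreover $\Phi_j=\|s_j\|^2/\eta^2-\|e'_j\|^2-\|v_j\|^2$. Therefore

$$\|s_j\|^2/\eta^2+\tfrac14d_j^2\le\tfrac74d_0^2+\|v_j\|^2.$$

With $\omega_j=\frac32d_0+\|v_j\|$, this gives

$$\|s_j\|\le\eta\omega_j,\qquad\|e_j\|\le\omega_j/4.\tag{2.11}$$

*The primal displacement.* Apply Lemma 2.2 to $H_j$ at $u_j$ and $u$. By (2.11) and $2K\eta=1/50$,

$$\|v_j\|\le\|e_j\|+2K\|s_j-s\|\le\omega_j/2+2K\|s\|.$$

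With (2.9), this shows that $\omega_j\le3d_0+4K\|s\|\le11K\|s\|$. At $j=J$ we conclude that

$$\|s^+\|\le\tfrac{11}{100}\|s\|,\qquad\|r^+-r\|\le\tfrac54(L+t)\omega_J\le\tfrac{14}{100}\beta_t\|s\|.$$

These two inequalities prove (b).

(c) By (a) and (b), the final merit is at most $\frac17\|r\|+\frac14\big(\beta_t\|s\|+\frac37\|r\|\big)=\Psi_t/4$. Q.E.D.

**Theorem 2.2.** Every trial takes $O(aK\Gamma(\varepsilon))$ projection steps. If $K\ge\chi$, its output satisfies (2.5).

**Proof.** The levels are $t_i=2^{-i}M$ for $0\le i\le P$, and $\varepsilon/72<t_P\le\varepsilon/36$. Since $1/K\le a$, both $P$ and every $J$ are $O(\ell(\varepsilon))$.

Step 3 costs $O(aK)$. So does each stage of a feasibility step, because $\mu_j\ge L$. All feasibility steps together therefore cost $O(aK\ell(\varepsilon)^2)$. The optimality step at level $t_i$ costs $O(aK(1+L/(\gamma+t_i)))$. Splitting the sum according to whether $t_i\ge\gamma+\varepsilon$ gives

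$$\sum_{i=1}^P\frac1{\gamma+t_i}=O\Big(\frac{\log(2+\gamma/\varepsilon)}{\gamma+\varepsilon}\Big).$$

This proves the first assertion.

Now suppose that $K\ge\chi$. Let $u_\varepsilon$ be the zero of $G_0$, and put $\rho=\|u_\varepsilon-\bar u\|$. We first show that every state at a level $t>0$ satisfies

$$\Psi_t\le t\rho\quad\Longrightarrow\quad\|x-\bar x\|\le2\rho.\tag{2.12}$$

Let $u(t)$ be the zero of $G_t$. The monotonicity of $G_0$ gives $\langle x(t)-\bar x,x(t)-x_\varepsilon\rangle\le0$, so $\|x(t)-\bar x\|\le\rho$. Lemma 2.2 gives $\|x-x(t)\|\le\Psi_t/t$. This proves (2.12).

Consider the state produced in Step 3, and put $d=|u-\bar u|$. There $\eta/\mu=1/(3\beta_t)\le1$, so $|u_\varepsilon-\bar u|\le\rho$. In the rescaled variables, $\mathcal A$ is $G_0$ plus the mapping $u\mapsto u-\bar u$. The monotonicity of $G_0$ between $u$ and $u_\varepsilon$, together with Lemma 2.1(a), gives

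$$d^2\le\tfrac18d^2+\tfrac98d\rho.$$

Thus $d\le9\rho/7$. As in (2.7), we obtain $\Psi_t\le td/8+3td/8\le t\rho$.

Suppose that $\Psi_t\le t\rho$ at the start of a repetition in Step 4. By (2.12), changing the level produces a state with $\Psi_{t/2}\le2t\rho$. Theorem 2.1(c) then reduces its merit to at most $(t/2)\rho$. So $\Psi_t\le t\rho$ holds at the end of Step 4. In particular, $\|s\|\le t\rho/\beta_t\le M\rho$ at that point.

By Theorem 2.1(b), Step 5 preserves $\Psi_t\le t\rho$ and ends with $\|s\|\le8^{-P}M\rho\le t_P\rho$. Using (2.12) again, we find

$$\|g\|\le4t_P\rho\le\varepsilon\rho/9.$$

Strong monotonicity gives $\|u-u_\varepsilon\|\le\|g\|/\varepsilon\le\rho/9$. Hence $\|u-\bar u\|\ge8\rho/9$, and (2.5) follows. Q.E.D.

We can now prove the main result.

**Theorem 2.3.** Suppose that $f$ is $L$-Lipschitz and monotone with modulus $\gamma\ge0$, and that (1.1) is solvable. Let $u^*$ be the solution nearest to $u^0$, and put $D=\|u^*-u^0\|$. Algorithm 2.1 has the following properties.

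(a) $\operatorname{res}(u^k)\le2\varepsilon_kD$ and $\|u^k-u^0\|\le\frac43D$ for all $k\ge1$.

(b) Iteration $k$ takes

$$O\Big(\min\Big\{1+\frac{L+\|A\|}{\varepsilon_k},\ \ \kappa\,\Gamma(\varepsilon_k)\Big\}\Big)$$

projection steps. The second term is finite when $X$ and $Y$ are polyhedra.

(c) If $\varepsilon_k\to0$, the whole sequence $\{u^k\}$ converges to $u^*$.

**Proof.** We start with (b). Trials are run only for values $K=2^i/a$ with $aK\Gamma(\varepsilon)\le M/\varepsilon$. By Theorem 2.2 their total cost is $O(M/\varepsilon)$. The call in Step 2 also costs $O(M/\varepsilon)$. This gives the first bound.

By Theorem 2.2, $K$ is doubled only when $K<\chi$. Hence $aK\le2\kappa$ throughout, and the trials cost $O(\kappa\Gamma(\varepsilon))$. If the call in Step 2 is made, then $M/\varepsilon<2\kappa\Gamma(\varepsilon)$. This gives the second bound.

(a) By (2.5), or by Lemma 2.1(a) when the call in Step 2 is made, iteration $k$ ends with a vector

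$$g^k\in T(u^k)+\varepsilon_k(u^k-u^0),\qquad\|g^k\|\le\frac{\varepsilon_k}8\|u^k-u^{k-1}\|.$$

Recall that $u_\varepsilon$ is the zero of $T+\varepsilon(\cdot-u^0)$. Strong monotonicity gives

$$\|u^k-u_{\varepsilon_k}\|\le\tfrac18\|u^k-u^{k-1}\|.\tag{2.13}$$

The monotonicity of $T$ gives $\langle u_\varepsilon-u^0,u_\varepsilon-u^*\rangle\le0$, so $\|u_\varepsilon-u^0\|\le D$. Therefore

$$\|u^k-u^0\|\le D+\tfrac18\big(\|u^k-u^0\|+\|u^{k-1}-u^0\|\big),$$

and induction yields $\|u^k-u^0\|\le\frac43D$. The computed vector $g^k-\varepsilon_k(u^k-u^0)\in T(u^k)$ then has norm at most $\frac53\varepsilon_kD$.

(c) The graph of $T$ is closed. Hence every cluster point of $u_\varepsilon$ as $\varepsilon\to0$ is a solution within distance $D$ of $u^0$. The solution set is closed and convex, so this point is $u^*$. Thus $u_{\varepsilon_k}\to u^*$.

The number $\Theta=\limsup_k\|u^k-u^*\|$ is finite by (a), and (2.13) gives $\Theta\le\Theta/4$. So $\Theta=0$. Q.E.D.

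With $z^k=Ax^k-b$, part (c) gives the convergence of $(x^k,y^k,z^k)$ to a solution of the three-block problem in [1].

For a prescribed accuracy $\varepsilon$, one iteration with $\varepsilon_1=\varepsilon/2$ gives both (1.2) and (1.3). For an infinite run on polyhedra, choose $\varepsilon_k$ with $\Gamma(\varepsilon_k)=2^k$. Then $\varepsilon_k\to0$, and the first $k$ iterations together cost $O(\kappa\Gamma(\varepsilon_k))$.

## 3. Applications and Lower Bounds

We first estimate $\chi$ for boxes, bounded or not, described by their coordinate bounds. Let $\bar\chi$ be the maximum of $\|B^{-1}\|$ over the nonsingular square submatrices $B$ of $A$. The circuit imbalance $\bar\kappa$ is the largest ratio of absolute values of two nonzero entries in a support-minimal nonzero vector of $\ker[A\ \ {-I}]$.

**Lemma 3.1.** If $X$ and $Y$ are boxes, then $\chi\le\bar\chi\le m\bar\kappa$. In particular, $\chi\le\bar\chi\le m$ if $A$ is also totally unimodular.

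**Proof.** Let $v=(x,\pi)$ and $\hat A=[A\ \ E]$. The polyhedron $\{v':v'\sqsubseteq v,\ \hat Av'=\hat Av\}$ is pointed and contains $v$. Hence $v$ is a convex combination of its vertices plus a vector $(\xi,\varpi)\sqsubseteq v$ in $\ker\hat A$. The rows of $C$ are signed coordinate vectors, so $C\xi\sqsubseteq Cx$.

At a vertex $(x',\pi')$, the columns of $\hat A$ in the support are independent. Those taken from $E$ are signed coordinate vectors. After their rows are deleted, the columns taken from $A$ remain independent. If $x'\ne0$, they therefore contain a nonsingular square submatrix $B$ that maps the nonzero part of $x'$ to a subvector of $\hat Av$. Thus $\|x'\|\le\bar\chi\|\hat Av\|$ at every vertex, and so $\|x-\xi\|\le\bar\chi\|\hat Av\|$.

Each column of $B^{-1}$ is part of a fundamental circuit vector of $[A\ \ {-I}]$ that has an entry equal to 1. So the entries of $B^{-1}$ are at most $\bar\kappa$ in absolute value, and $\|B^{-1}\|\le m\bar\kappa$. For totally unimodular $A$ we have $\bar\kappa=1$. Q.E.D.

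In applications, feasibility is often required to much higher accuracy than optimality, and the multiplier may be large.

**Corollary 3.1.** Let $X$ and $Y$ be polyhedra, and let $f$ be monotone and $L$-Lipschitz. Let $R,\Lambda,\tau,\delta>0$ be given, and suppose that some solution satisfies $\|x^*-x^0\|\le R$ and $\|y^*-y^0\|\le\Lambda$. Then a point $u$ and a vector $(r,s)\in T(u)$ with $\|r\|\le\tau$ and $\|s\|\le\delta$ can be computed in

$$O\Big(\kappa\Big[\frac{LR}{\tau}+\log^2\Big(2+\frac{LR+a\Lambda}{\tau}+\frac{aR}{\delta}\Big)\Big]\Big)$$

projection steps.

**Proof.** Put $\omega=\max\{\Lambda/R,\tau/\delta\}$, and replace $(A,b,Y,y)$ by $(\omega A,\omega b,Y/\omega,y/\omega)$. This leaves $\kappa$ and $r$ unchanged, multiplies $s$ by $\omega$, and makes $D\le\sqrt2R$. Apply Theorem 2.3 with $\gamma=0$ and $\varepsilon_1=\tau/(3R)$. Q.E.D.

With the same scaling, the known bound (1.2) is of the order of the argument of this logarithm.

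**Corollary 3.2.** Let $X$ be a box containing $0$, and suppose that $\min\{c^\top x:Ax=b,\ x\in X\}$ has an optimal solution. Take $f\equiv c$, $Y=R^m$, $u^0=0$ and $\varepsilon_1=\varepsilon$. After

$$O\big(\kappa\log^2(2+\|A\|/\varepsilon)\big)$$

projection steps, where $\kappa\le\|A\|\bar\chi\le m\|A\|\bar\kappa$, the algorithm returns $x\in X$ with

$$\|Ax-b\|\le2\varepsilon D,\qquad|c^\top x-c^\top x^*|\le5\varepsilon D^2.$$

**Proof.** Problem (1.1) is solvable by linear programming duality. Apply Theorem 2.3 with $L=0$, and let $(r,s)\in T(u)$ be the computed residual, so that $s=Ax-b$. The normal cone inequalities at $x^*$ and $x$ give

$$\langle y^*,s\rangle\le c^\top(x-x^*)\le\langle r,x-x^*\rangle+\langle y,s\rangle.$$

Now use $\|(r,s)\|\le2\varepsilon D$, $\|y^*\|\le D$ and $\|(x-x^*,y)\|\le\frac73D$. Q.E.D.

Thus, for a given absolute accuracy, $b$, $c$ and the bounds of $X$ affect the step count only through $\log D$.

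**Remark 3.1.** Let $X$ and $Y$ be boxes. Suppose that $f=f_1+f_2$, where $f_2$ is monotone and Lipschitz and each $(f_1)_i$ is a continuous nondecreasing function of $x_i$ alone. We may put $f_1$ into $\hat B$, so that the projection onto $X$ becomes $n$ scalar problems. Theorem 2.3 then holds with $L$ and $\gamma$ referring to $f_2$, and with $\bar\chi$ in place of $\chi$. Indeed, the proof of Lemma 3.1 gives $\xi\sqsubseteq\Delta x$, so $\langle\Delta f_1,\xi\rangle\ge0$. In Lemma 2.2 the term $\Delta f_1$ can therefore be treated exactly like $C^\top\Delta\lambda$, and nothing else changes.

This covers the spatial price equilibrium problems in [1, Section 3]. There $f_2=0$ and the scalar problems have closed-form solutions. With $p$ markets in all, $A$ is totally unimodular and $\|A\|=\sqrt p$. Relative residual $\varepsilon$ is reached in $O(p^{3/2}\log^2(2+\sqrt p/\varepsilon))$ steps, uniformly over all convex separable quadratic costs and all feasible supplies and demands.

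We finally examine how far (1.3) could be improved. Let $X$ and $Y$ be the whole spaces and let $u^0=0$. A *query* at $(x,y)$ returns $f(x)$, $Ax-b$ and $A^\top y$. The constructions below adapt the resisting oracle of Nemirovsky [19] and chain examples of the kind used in [12].

**Theorem 3.1.** Let $h\ge2$ be an integer and let $\varepsilon>0$. Suppose that a deterministic method makes at most $N\ge1$ queries and returns $u$ with $\operatorname{res}(u)\le2\varepsilon D$ on every solvable problem of a given class, in every dimension.

(a) Let the class have constants $L,\gamma$ with $L\ge6(\gamma+16\varepsilon)$, and let it consist of the problems with $\kappa\le3h$ and $\|A\|\le3hL$. Then

$$N\ge\frac{hL}{6(\gamma+16\varepsilon)}\ln\Big(2+\frac{\gamma}{8\varepsilon}\Big).$$

(b) Let the class consist of the problems with $f=0$, $\kappa\le2h$ and $\|A\|\le2$. Then $N\ge\frac h2\ln\frac1{2h\varepsilon}$.

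**Proof.** Both examples have the form

$$f(x)=\gamma'x+Uf_0(U^\top x),\qquad A=VA_0U^\top,\qquad b=Vb_0,$$

where $A_0$ is square and $U,V$ have orthonormal columns and sufficiently many rows. The coordinates of the model $(f_0,A_0,b_0)$ are split into consecutive groups with the following property. If $\xi$ and $\zeta$ are supported on the first $j\ge0$ groups, then $f_0(\xi)$, $A_0\xi-b_0$ and $A_0^\top\zeta$ are supported on the first $j+1$ groups.

After query $j$ is received, choose the columns of $U$ and $V$ in group $j$ orthogonal to the earlier columns and to all queries so far. Later columns will also be orthogonal to these queries, so the answer is already determined. Treat the output as query $N+1$, and then choose all remaining columns in the same way. For the output $x$, the vector $U^\top x$ is supported on the first $N$ groups.

(a) Put $\gamma'=\gamma+16\varepsilon$ and $n_0=\lceil N/h\rceil$. Define $q\in(0,1)$ by $1/q-q=6\gamma'/L$. Then $\ln(1/q)\le3\gamma'/L\le1/2$.

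Take $2n_0$ blocks of $3h$ coordinates. Put $b_0=0$. Let $(A_0\xi)_j=\frac32hL(\xi_j-\xi_{j+1})$ when $j$ and $j+1$ lie in one block, and let the other rows be zero. The positive singular values of $A_0$ lie between $3hL\sin(\pi/(6h))\ge L$ and $3hL$. Hence $\chi\le1/L$ and $\kappa\le3h$.

Let $\phi_i$ and $\psi_i$ be the normalized indicator vectors of the first and last thirds of block $i$. Put

$$f_0(\xi)=\frac L2(S\xi-\phi_1),\qquad S=\sum_{i<2n_0}\big(\psi_i\phi_{i+1}^\top-\phi_{i+1}\psi_i^\top\big)+q\,\psi_{2n_0}\psi_{2n_0}^\top.$$

The matrix $S$ is monotone and $\|S\|\le1$. So $f$ is $L$-Lipschitz and $\gamma'$-strongly monotone.

Each coordinate in a middle third forms its own group. The last third of a block and the first third of the next form one group. The two remaining end thirds form one group each. The support property holds, and the first $N$ groups lie in the first $n_0$ blocks.

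Let $\xi^*$ equal $q^i/\sqrt h$ on block $i$. By the choice of $q$, the entries of $\gamma'\xi^*+f_0(\xi^*)$ sum to zero on each block. Hence $x^*=U\xi^*$ is the primal solution. Since $\|x^*\|\ge\sqrt3q\ge1$, the least-norm multiplier satisfies $\|y^*\|\le\chi\|f(x^*)\|\le\frac76\|x^*\|$. Thus $D\le2\|x^*\|$. For the output $x$, the last $n_0$ blocks give

$$\|x-x^*\|\ge q^{n_0}\|x^*\|/\sqrt2.$$

Let $(r,s)=F(u)$. Split $x-x^*$ into its component in $\ker A$ and an orthogonal component, which has norm at most $\chi\|s\|$. Taking inner products with $f(x)-f(x^*)$ gives

$$\gamma'\|x-x^*\|\le\|r\|+L\chi\|s\|\le4\sqrt2\,\varepsilon\|x^*\|.$$

It follows that $q^{n_0}\le8\varepsilon/\gamma'$, and so

$$n_0\ge\frac L{3\gamma'}\ln\Big(2+\frac\gamma{8\varepsilon}\Big)>1.$$

Finally, $N>h(n_0-1)\ge hn_0/2$.

(b) Take $\gamma'=0$, $f_0=0$, $q=1-1/h$, and $N+1$ coordinates, each forming its own group. Put $(A_0\xi)_j=\xi_j-q\xi_{j-1}$ with $\xi_0=0$, and $b_0=(1,0,\dots,0)^\top$. Then $\|A\|\le2$ and $\chi\le h$. A solution is given by $\xi^*_j=q^{j-1}$ and $y^*=0$, so $D\le\sqrt h$.

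For the output, $\xi=U^\top x$ has $\xi_{N+1}=0$. Therefore

$$\sum_{j=1}^{N+1}q^{N+1-j}(A_0\xi-b_0)_j=-q^N.$$

The Cauchy–Schwarz inequality gives $q^N\le\sqrt h\,\|Ax-b\|\le2h\varepsilon$. Since $\ln(1/q)\le2/h$, the assertion follows. Q.E.D.

## 4. Conclusion

Under the hypotheses of [1], Algorithm 2.1 converges to the solution nearest to the initial point. For general closed convex sets, its complexity matches the known worst-case order (1.2). The improvement is the bound (1.3) for polyhedral $X$ and $Y$, which is linear in a condition number of the constraints alone.

For deterministic methods in large dimension, the first term of (1.3) is already necessary for equality constraints. In this worst-case sense, polyhedral inequalities cost at most an additive $O(\kappa\ell^2)$ steps, with $\kappa$ as in Definition 2.1. We do not know whether $\ell^2$ can be replaced by $\ell$. The numerical constants were chosen to keep the proofs short, and the method has not been tested computationally.
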